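\documentclass[a4paper,twoside,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}{\rm ar}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vb}{\vspace{3mm}}

\title{Heavy-traffic transfer times for multipath routing\\ on large tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper concerns coordinated multipath routing of elastic flows, with routes of length one, resources of unit capacity, Poisson arrivals, and exponential flow sizes of unit mean. Each flow has at most $r\ge2$ routes and the load is $1-\eps$. We first show that, for fixed $r$ and $\eps\to0$, the mean transfer time in every stable network of this kind is at least
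\[
\frac1{r-1}\Big(\log\frac1\eps-\frac12\log\log\frac1\eps+\frac12\log\frac{r-1}{2\pi}\Big)-o(1).
\]
We then show that purely local routes attain this bound up to $o(1)$. This happens on the symmetric torus of fixed dimension $d\ge3$ and side at least $\eps^{-4}$, where each flow uses $r$ consecutive resources along an axis. There the flows receive asymptotically the same rate, and their numbers are locally close to independent Poisson variables. For large two-dimensional tori we bound the mean transfer time by $O(\log^2(1/\eps))$. On large circles we show that the numbers of flows fluctuate on a larger scale than Poisson variables with logarithmic mean.
\end{abstract}

\section{Introduction}

The promise of multipath routing is {\it resource pooling}: if each flow may spread its traffic over a few routes, the network should act like one large resource. Lilienthal and Mandjes \cite{LM} examined this for routes of length one, in the coordinated model of Key and Massouli\'e \cite{KM}. They described the clusters of resources that share a rate, gave conditions for complete pooling at the fluid equilibrium, and asked how congestion depends on the number $r$ of routes per flow. They also argued that users draw their routes from nearby resources rather than at random, and therefore studied a circle network.

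In the fluid and diffusion limits of \cite{LM} the network is fixed before the limit is taken. When the number of resources is large, the situation is different. At any moment some resources form small clusters of their own, and there are many large regions whose populations could drift apart. The flow-level process is not reversible, and its equilibrium is unknown. In this paper we ask how long a transfer then takes at a load $1-\eps$ close to one, and whether anything is lost by using local routes only.

Earlier results on large networks either require a highly symmetric assignment of routes or change the sharing rule. Key, Massouli\'e and Towsley \cite{KMT} treat a fixed population with random routes. Shah and de Veciana \cite{SdV} bound the mean transfer time when the capacity region is close to a symmetric polymatroid, and \cite{BCSV} extends this to several symmetric groups. A lattice has no such symmetry. Exact results exist for {\it balanced fairness}, a reversible substitute for utility maximization. If each flow uses $r$ uniformly chosen resources, the formula of Gardner {\it et al.}\ \cite{Gardner} (see \cite[Eq.~(17)]{BCM}) gives, in the limit of many resources, the mean transfer time
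\begin{equation}\label{bf}
\int_0^1\frac{s^{r-1}}{1-(1-\eps)s^{r-1}}\,ds=\frac{1}{r-1}\log\frac1\eps+O(1).
\end{equation}
Recursions for balanced fairness on lines and rings are given in \cite{BCM}.

\vb

We work with the coordinated allocation itself, for elastic traffic with exponential sizes of unit mean and resources of unit capacity. Fix $r\ge2$ and let $y_\eps$ be the solution of $f(y)=\eps$, where
\begin{equation}\label{f}
f(y):=\frac{e^{-(r-1)y}}{\sqrt{2\pi y}}.
\end{equation}
As $\eps\to0$,
\[
y_\eps=\frac1{r-1}\Big(\log\frac1\eps-\frac12\log\log\frac1\eps+\frac12\log\frac{r-1}{2\pi}\Big)+o(1).
\]
Our first result is that the mean transfer time is at least $y_\eps-o(1)$ in every stable network with at most $r$ routes per flow, whatever its size, layout and traffic pattern.

Our main result is that the $d$-dimensional version of the circle network attains $y_\eps+o(1)$ when $d\ge3$ and its side is at least $\eps^{-4}$. In heavy traffic, therefore, no choice of $r$ routes per flow improves on $r$ neighbouring resources in three dimensions by more than a vanishing amount. This includes uniformly random choices. These local routes also beat (\ref{bf}) by an unbounded amount, of order $\log\log(1/\eps)$. The proof shows in addition that the resources are asymptotically pooled: the reciprocal rate of a typical flow is $y_\eps+o(1)$, although the number of flows near it fluctuates on the scale $\sqrt{y_\eps}$. For $d=1$ and $d=2$ we obtain bounds only.

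The main difficulty is that the spare capacity $\eps$ is much smaller than the probability that a resource lies in a small cluster. A bounding process that wastes capacity on small clusters is therefore of no use. We construct a {\it reference process} that treats almost all small clusters exactly and serves the other flows at a prescribed rate. We then show that its rates are very nearly available under the true allocation.

Several ingredients have precedents. The static description is Hajek's \cite{Hajek}. Reversible bounds for monotone networks are due to Bonald and Prouti\`ere \cite{BP}, and the two that we use are in the spirit of Massouli\'e's modified proportional fairness \cite{Mas}. The condition $d\ge3$ comes from comparing the fluctuations inside a region with the size of its boundary, as in the random-field Ising model \cite{IM,FFS}. Moving these fluctuations away by an explicit transport is an idea from optimal matching \cite{AKT}.

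\vb

The paper is organized as follows. {\it Section 2} sets up the model. {\it Section 3} proves the lower bound. {\it Section 4} states the main theorem and introduces the reference process, and {\it Section 5} proves the theorem. {\it Section 6} deals with the plane and the circle. The proofs of several auxiliary results are collected in the appendix.

\section{Definitions and preliminaries}

We begin by expressing the rates in terms of levels attached to the resources. We also need a localized form of these levels. We then add arrivals and departures.

\subsection{Rate allocation}

There are finite sets $J$ of resources and $I$ of flow types. Type $i$ can use the resources in $J(i)$, where $1\le|J(i)|\le r$. Given the numbers of flows $n=(n_i)$, the rates $x_i(n)$ maximize $\sum_in_iU(x_i)$ over all ways of sharing the unit capacities. Here $U$ is strictly concave, increasing and differentiable. We write $\Lambda_i(n)=n_ix_i(n)$. A ratio with numerator $n_i=0$ is read as zero.

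Type $i$ is {\it inside} $S\subseteq J$ if $J(i)\subseteq S$, and {\it touches} $S$ if $J(i)\cap S\ne\emptyset$. Let $n(S)$ and $\bar n(S)$ be the numbers of flows inside and touching $S$, and put $k_j=\bar n(\{j\})$. Two resources are {\it adjacent} if some $J(i)$ contains both, and components are taken with respect to this relation. For a vector $h$ indexed by $J$ we write
\[
h_{(i)}:=\min_{j\in J(i)}h_j.
\]

\begin{definition}
Fix $y>0$ and $B\subseteq J$. A \emph{split} of $n$ is a family $n_{ij}\ge0$, $j\in J(i)$, with $\sum_jn_{ij}=n_i$. Its \emph{levels} are $\ell_j=\sum_in_{ij}$ for $j\in B$, and $\ell_j=y$ for $j\notin B$. The split is \emph{$B$-balanced} if $n_{ij}>0$ implies $\ell_j=\ell_{(i)}$.
\end{definition}

Any split minimizing $\frac12\sum_{j\in B}\ell_j^2+y\sum_i\sum_{j\notin B}n_{ij}$ is $B$-balanced. The next lemma is proved in the appendix.

\begin{lemma}\label{levels}
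\begin{enumerate}
\item Let $\ell$ and $\ell'$ be the levels of a $B$-balanced split of $n$ and a $B'$-balanced split of $n'\ge n$. Let $D\subseteq B\cap B'$. Suppose that $j'\in D$ whenever $j'$ is adjacent to some $j\in D$ with $\ell_{j'}\ge\ell_j$ and $\ell'_{j'}\le\ell'_j$. Then $\sum_{j\in D}\ell_j\le\sum_{j\in D}\ell'_j$.
\item All $B$-balanced splits of $n$ have the same levels $\ell^B(n)$, which are nondecreasing in $n$. If $B\subseteq B'$, then $\ell_j^B$ lies between $y$ and $\ell^{B'}_j$.
\item We have $\ell^B_{(i)}\ge\min\{y,n_i/r\}$, and for $S\subseteq B$,
\[
n(S)\le\sum_{j\in S}\ell^B_j\le\bar n(S).
\]
The first inequality is an equality for $S=\{\ell^B>z\}$ with $z\ge y$. The second is an equality for $S=\{\ell^B<z\}$ with $z\le y$.
\end{enumerate}
\end{lemma}

The levels $\ell:=\ell^J$ do not involve $y$; they are the balanced loads of \cite{Hajek}. Giving type $i$ the share $n_{ij}/\ell_j$ of resource $j$ satisfies the optimality conditions of \cite[Section 2.1]{LM}. Hence, whatever $U$ is,
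\begin{equation}\label{rates}
\Lambda_i(n)=\frac{n_i}{\ell_{(i)}(n)},\qquad \sum_{i\in I}\Lambda_i(n)=\sum_{j\in J}\one\{k_j>0\}.
\end{equation}

\begin{lemma}\label{cut}
If $n_i\ge n'_i$ for $i\in P$ and $n_i\le n_i'$ for $i\notin P$, then $\sum_{i\in P}\Lambda_i(n)\ge\sum_{i\in P}\Lambda_i(n')$.
\end{lemma}

\begin{proof}
Let $n''=\max\{n,n'\}$. Since levels are monotone, $\Lambda_i(n'')\le\Lambda_i(n)$ on $P$ and $\Lambda_i(n'')\le\Lambda_i(n')$ off $P$. By (\ref{rates}), $\sum_i\Lambda_i(n'')\ge\sum_i\Lambda_i(n')$. The claim follows.
\end{proof}

\subsection{The flow-level model}

The Markov chain $n(t)$ has the transitions $n\to n+e_i$ at rate $\rho_i>0$ and $n\to n-e_i$ at rate $\Lambda_i(n)$. The {\it load} is $\rho=\sum_i\rho_i/|J|=1-\eps$. The network is {\it stable} if the chain is positive recurrent. Expectations then refer to the equilibrium, and by Little's law the mean transfer time is
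\[
T=\frac{\sum_i\E n_i}{\rho|J|}.
\]

In the {\it torus network} of dimension $d$ and side $N>r$, the resources are $J=(\mathbb{Z}/N\mathbb{Z})^d$. For each $x\in J$ and each axis $\alpha$, with unit vector $\mathbf e_\alpha$, there is a type $i=(x,\alpha)$ {\it based at} $x$, with
\[
J(i)=\{x,x+\mathbf e_\alpha,\ldots,x+(r-1)\mathbf e_\alpha\},\qquad\rho_i=\rho/d.
\]
For $d=1$ this is the symmetric circle network of \cite{LM}. Distances are measured in the maximum norm, between the bases in the case of types. The cube of radius $b$ around $x$ is $B(x,b)$.

\section{A lower bound for general networks}

By (\ref{rates}), the resources of a stable network are idle a fraction $\eps$ of the time on average. In this section we show that so little idleness requires many flows.

\begin{theorem}\label{lower}
Fix $r\ge2$. As $\eps\to0$, we have $T\ge y_\eps-o(1)$, uniformly over all stable networks with unit capacities, load $1-\eps$, and $|J(i)|\le r$ for all $i$.
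\end{theorem}

For a resource $j$ put
\[
a_j=\sum_{i:\,j\in J(i)}\rho_i,\qquad\kappa_j=\E k_j,\qquad p_j=\P(k_j=0).
\]
The following lemma, proved in the appendix, rests on the fact that $k_j$ is more variable than a Poisson variable with the same mean.

\begin{lemma}\label{idle}
If $\kappa_j<\infty$, then for all $a\ge a_j$ and all integers $q\ge1$,
\[
p_j\sum_{k=0}^{q-1}(q-k)a^k\ \ge\ \sum_{k=0}^{q-1}(q-k)\,e^{-\kappa_j}\frac{\kappa_j^k}{k!}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $T<\infty$. Write $y=y_\eps$ and
\[
\Delta_j=\frac{\kappa_j}r-y+\frac{y(a_j-r)}{r(r-1)}+\frac{p_j/\eps-1}{r-1}.
\]
The averages over $j$ of $\kappa_j/r$, $a_j$ and $p_j$ are at most $T$, $r$ and $\eps$. Hence $T-y\ge\min_j\Delta_j$. If the theorem fails, there is a sequence of networks and resources $j$, with $\eps\to0$, along which $\Delta_j$ stays below a negative constant.

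Write $p_j=\eps e^t$. From $\Delta_j<0$ we get $a_j=O(1)$, $e^t=O(y)$ and $\kappa_j\le3ry$. Lemma \ref{idle} with $q=1$ gives $\kappa_j\ge\log(1/p_j)\ge y/2$. Now take
\[
a=\max\{a_j,1+1/(4r)\},\qquad v=\kappa_j/a,\qquad q=\lceil v\rceil.
\]
The lemma says that $p_je^{(a-1)v}$ is at least the average of $e^{-v}v^k/k!$ with weights proportional to $(q-k)a^k$. These weights concentrate on $k=v-O(1)$, so by Stirling's formula the average is $(1+o(1))/\sqrt{2\pi v}$. Since $\eps=f(y)$,
\[
(a-1)v\ge(r-1)y-t-\tfrac12\log(v/y)-o(1).
\]
The right-hand side is at least $(1-o(1))y$, while $v\le3ry$. Thus $a>1+1/(4r)$, that is, $a=a_j$. Substituting for $\kappa_j=av$ gives
\[
\Delta_j\ge\frac{y(a-r)^2}{r(r-1)(a-1)}+\frac{e^t-1}{r-1}-\frac{a}{r(a-1)}\Big(t+\frac12\log\frac vy\Big)-o(1).
\]
The terms after the first have a sum that is bounded below, so $a\to r$. The definition of $\Delta_j$ then gives $v\le(1+o(1))y$. We are left with
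\[
(r-1)\Delta_j\ge e^t-1-(1+o(1))t-o(1)\ge-o(1),
\]
a contradiction.
\end{proof}

\section{The torus network}

We now state the main theorem and prepare its proof. Two tools are needed: a comparison principle that tolerates rare errors, and a process to compare with.

\begin{theorem}\label{main}
Fix $d\ge3$ and $r\ge2$, and consider the torus network with load $1-\eps$. As $\eps\to0$, uniformly in $N\ge\eps^{-4}$:
\begin{enumerate}
\item $T=y_\eps+o(1)$.
\item $\E|\ell_j-y_\eps|\to0$ for every resource $j$.
\item For any fixed number of types, the joint law of the $n_i$ is within total variation distance $o(1)$ of independent Poisson variables with mean $y_\eps/d$. Moreover, $\Var(n_i)=(1+o(1))y_\eps/d$.
\end{enumerate}
\end{theorem}

\begin{remark}{\em
The function $f$ can be understood as follows. Suppose that all resources other than $j$ were held at level $y$, and that $\rho=1$. Then $k_j$ would be a birth-death chain with birth rate $r$ and death rate $\max\{1,k_j/y\}$. This chain is empty with probability $(1+o(1))f(y)$. Equating this with $\eps$ gives $y=y_\eps$.}
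\end{remark}

\subsection{A comparison principle}

The next lemma holds in any dimension. Its proof counts discrepancies in the basic coupling of interacting particle systems \cite{Liggett}.

\begin{lemma}\label{compare}
The torus network is stable for $\rho<1$, and $\P(n_i\ge\nu)\le\rho^\nu$.

Let $\hat n$ be a second, translation-invariant chain with arrival rates $\hat\rho/d$ and departure rates $\hat\Lambda_i$ that lie between two positive multiples of $\hat n_i$. Suppose that $\hat\rho-\rho\ge c\eps$ for a constant $c>0$, and that in equilibrium
\begin{equation}\label{error}
\max_i\E\big(\hat\Lambda_i(\hat n)-\Lambda_i(\hat n)\big)^+=O(\eps^4).
\end{equation}
Then the two equilibria have a translation-invariant coupling in which $\E[((n_i-\hat n_i)^+)^2]\to0$ as $\eps\to0$. The convergence is uniform in $N$ if (\ref{error}) is.
\end{lemma}

\begin{proof}
For $\nu\ge1$, apply Lemma \ref{cut} with $n'\equiv\nu$ and $P=\{i:n_i\ge\nu\}$. This gives $\sum_{i\in P}\Lambda_i(n)\ge|P|/d$. Summing over $\nu$ gives $\sum_in_i\Lambda_i\ge\sum_in_i/d$, so Foster's criterion applies to $\sum_in_i^2$. By symmetry and by balance between adjacent values of $n_i$,
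\[
\P(n_i\ge\nu)\le d\,\E[\Lambda_i;n_i\ge\nu]=\rho\,\P(n_i\ge\nu-1).
\]

Couple the chains so that arrivals and departures of each type occur together as often as possible, and take a translation-invariant equilibrium of the pair. Let $P$ consist of the types with $n_i>\hat n_i$, and those with $n_i=\hat n_i$ and $\hat\Lambda_i(\hat n)>\Lambda_i(n)$. The drift of $\sum_i(n_i-\hat n_i)^+$ is
\[
-\frac{\hat\rho-\rho}{d}\,\#\{i:n_i>\hat n_i\}+\sum_{i\in P}\big(\hat\Lambda_i(\hat n)-\Lambda_i(n)\big).
\]
By Lemma \ref{cut} the sum is at most $\sum_i(\hat\Lambda_i(\hat n)-\Lambda_i(\hat n))^+$. The drift has mean zero, so $\P(n_i>\hat n_i)=O(\eps^3)$. Finally,
\[
\E[n_i^2;n_i>\hat n_i]\le\eps^{-5/2}\,\P(n_i>\hat n_i)+\E[n_i^2;n_i>\eps^{-5/4}]\to0
\]
by the geometric tail bound.
\end{proof}

\subsection{The reference process}

From here to the end of Section 5 we assume $d\ge3$ and $N\ge\eps^{-4}$. Fix $\gamma>0$, and put
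\[
y=y_\eps+\gamma,\qquad\hat\rho=1-e^{-\gamma/2}\eps,\qquad\lambda=\hat\rho/d.
\]
For small $\eps$ we have $e^{-ry}\le f(y)\le e^{-\gamma}\eps$. We use the constants
\[
K=(3d+16)r,\quad A=2K+4,\quad M=(8A(K+1))^3,\quad R=(2M+1)r,
\]
and $\eta=1/(2R+1)$. The letters $C$ and $c$ denote positive constants that do not depend on $\eps$ or $N$. An event is {\it negligible} if its probability is $O(e^{-Ky})$. All cubes below have radius $O(\eps^{-3})$, so they may be regarded as subsets of $\mathbb Z^d$.

The {\it local level} of resource $j$ is
\[
u_j(n):=\ell_j^{B(j,R)}(n).
\]
By Lemma \ref{levels}.3,
\begin{equation}\label{ubounds}
\min\{y,n_i/r\}\le u_j\le k_j\qquad\mbox{for }j\in J(i).
\end{equation}

\begin{definition}
If exactly one $j\in J(i)$ has $k_j<y/4$, put $\tau_i=k_j$. Otherwise let $\tau_i$ be the point of $[y/4,Ay]$ nearest to $u_{(i)}$. The \emph{reference process} $\hat n$ has arrival rates $\lambda$ and departure rates $\hat\Lambda_i(n)=n_i/\tau_i(n)$.
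\end{definition}

The definition implies
\begin{equation}\label{tau}
\min\{Ay,u_{(i)}\}\le\tau_i\le\min\big\{Ay,\max\{y/4,u_{(i)}\}\big\}.
\end{equation}
In particular, in equilibrium $\hat n_i$ is stochastically smaller than a Poisson variable with mean $\lambda Ay$. The first clause of the definition ensures that the flows touching a resource with $k_j<y/4$ are served at total rate at most one.

We need some geometry. For finite $S\subset\mathbb Z^d$ put
\[
\beta^+(S)=|S|-\tfrac1d\#\{i\mbox{ inside }S\},\qquad
\beta^-(S)=\tfrac1d\#\{i\mbox{ touching }S\}-|S|.
\]
Let $\sigma(S)$ be the number of axis-parallel lines meeting $S$, divided by $d$. Counting on each line, and using the Loomis--Whitney inequality, we find
\begin{equation}\label{iso}
\beta^+\ge\sigma,\qquad\beta^-\ge(r-1)\sigma,\qquad\sigma(S)\ge|S|^{2/3},\qquad\sigma(S)\ge\tfrac53\ \mbox{ if }|S|\ge2.
\end{equation}
For $S\subseteq B(j,R)$ we also have $\sigma(S)\ge\eta|S|$. Suppose that $\nu^-\le n_i\le\nu^+$ for all types touching $B(j,R)$. Then $n(S)\le(1-\eta)d\nu^+|S|$ and $\bar n(S)\ge(1+\eta)d\nu^-|S|$. The equalities in Lemma \ref{levels}.3 now give
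\begin{equation}\label{flat}
\min\{y,(1+\eta)d\nu^-\}\le u_j\le\max\{y,(1-\eta)d\nu^+\}.
\end{equation}
Thus the local levels are pulled towards $y$. This leads to the following description of the equilibrium, which is proved in the appendix.

\begin{proposition}\label{reference}
Let $\hat n$ be in equilibrium, and let $B=B(0,b)$ for any fixed $b$.
\begin{enumerate}
\item Outside a negligible event, $\ell^B(\hat n)$ is at most $Ay$ and differs from $y$ at no more than $2M$ resources.
\item $\P(k_0(\hat n)=0)\le(1+o(1))f(y)$. The probability that $\ell^B(\hat n)<y/4$ at two or more resources is $o(f(y))$.
\item There is a translation-invariant coupling of $\hat n$ with two fields $m$ and $\tilde n$, as follows. The $m_i$ are independent Poisson variables with mean $\lambda y$, and $\P(\hat n_i\ne m_i)\le Ce^{-cy}$. The field $\tilde n$ satisfies $0\le\tilde n_i\le Cy$, its restrictions to sets at distance more than $C$ are independent, and the event $\{\hat n_i\ne\tilde n_i\}$ is negligible.
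\end{enumerate}
\end{proposition}

\section{Resource pooling in dimension three and higher}

To apply Lemma \ref{compare} we have to show that the true levels of $\hat n$ hardly ever exceed its local levels. This is a static problem. Until the proof of Theorem \ref{main} at the end of the section, we write $n$ for the equilibrium state $\hat n$. Put $L=\lceil\eps^{-3}\rceil$, and note that $L^de^{-Ky}=O(\eps^{16})$.

\subsection{The mean surplus}

If every flow were split equally over its routes, resource $j$ would have level $k_j/r$. We call
\[
\zeta_j:=k_j/r-u_j
\]
the {\it surplus} at $j$. For $b\ge4R$, call $x$ {\it $b$-sound} if $\ell^{B(x,b)}$ has the two properties in Proposition \ref{reference}.1.

\begin{lemma}\label{sound}
If $x$ is $b$-sound, then $u=\ell^{B(x,b)}$ on $B(x,b-R)$.
\end{lemma}

\begin{proof}
Let $j\in B(x,b-R)$. On one of the $2M+1$ annuli $B(j,(q+1)r)\setminus B(j,qr)$, $0\le q\le2M$, the levels $\ell^{B(x,b)}$ all equal $y$. By Lemma \ref{levels}.2, so do the levels $\ell^{B(j,R)}$. Both splits, restricted to the types touching $B(j,qr)$, are then $B(j,qr)$-balanced. Hence their levels at $j$ agree.
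\end{proof}

\begin{lemma}\label{mean}
For small $\eps$ we have $\E\zeta_0\le0$.
\end{lemma}

\begin{proof}
Put
\[
g_x=\sum_{i\text{ based at }x}n_i\Big(\frac1{u_{(i)}}-\frac1y\Big)-\Big(\one\{k_x>0\}-\frac{u_x}y\Big).
\]
By (\ref{ubounds}), each term is bounded in absolute value by $C(1+k_x/y)$.

Suppose that all points of $B(0,L)$ are $4R$-sound. Let $D$ be a component of $\{u\ne y\}$ containing such a point $x$. By Lemma \ref{sound}, $D$ is a component of $\{\ell^{B(x,4R)}\ne y\}$, and its diameter is less than $R$. Using a $B(x,4R)$-balanced split,
\[
\sum_{i\text{ touching }D}n_i\Big(\frac1{u_{(i)}}-\frac1y\Big)
=\sum_{j\in D}\sum_{i:\,n_{ij}>0}n_{ij}\Big(\frac1{u_j}-\frac1y\Big)
=\sum_{j\in D}\Big(\one\{k_j>0\}-\frac{u_j}y\Big).
\]
Each type touches at most one component. Types touching none, and resources with $u_j=y$, contribute zero. So all terms of $\sum_{x\in B(0,L)}g_x$ cancel, apart from some within distance $2R$ of the boundary. Translation invariance and Cauchy--Schwarz give $\E g_0=O(1/L+\eps^8)=O(\eps^3)$. This says that
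\begin{equation}\label{balance}
\frac{\E\zeta_0}y=\E\sum_{i\text{ based at }0}\frac{n_i}{u_{(i)}}-1+\P(k_0=0)+O(\eps^3).
\end{equation}

Let $i$ be based at $0$. The inequality $\tau_i>u_{(i)}$ requires $u_{(i)}<y/4$, and in that case $n_i/u_{(i)}\le r$ by (\ref{ubounds}). Suppose that $u_{(i)}<y/4$, that $0$ is $4R$-sound, and that only one resource $j$ has $\ell_j^{B(0,4R)}<y/4$. Then $j\in J(i)$, and $k_j=u_j$ by Lemma \ref{levels}.3. The other resources $j'\in J(i)$ have $k_{j'}\ge u_{j'}\ge y/4$. Hence $\tau_i=u_{(i)}$. By Proposition \ref{reference} we conclude that $\E(n_i/u_{(i)}-\hat\Lambda_i)^+=o(f(y))$.

In equilibrium $\E\hat\Lambda_i=\lambda$. The right-hand side of (\ref{balance}) is therefore at most
\[
\hat\rho-1+(1+o(1))f(y)+O(\eps^3)\le\big(e^{-\gamma}-e^{-\gamma/2}+o(1)\big)\eps<0.\qedhere
\]
\end{proof}

\subsection{Spreading the surplus}

Identify the type $(x,\alpha)$ with the lattice edge from $x$ to $x+\mathbf e_\alpha$. For each $z\in B(0,L)$, choose a shortest lattice path from $0$ to $z$ that stays within distance $d$ of the straight segment. Let $\varphi(x,\alpha)$ be the signed number of traversals of the edge $(x,\alpha)$, averaged over $z$. This is the usual random-path construction \cite{LP}. The paths passing through $x$ have their endpoints in a cone of aperture $O(1/|x|)$, and the average of $z$ is zero. Hence
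\begin{equation}\label{phi}
|\varphi(x,\alpha)|\le C(1+|x|)^{1-d},\qquad\sum_x\varphi(x,\alpha)=0.
\end{equation}
Let $\bar\zeta_j$ be the average of $\zeta$ over $B(j,L)$, and put
\[
w_{(x,\alpha)}=\sum_{j}\zeta_{j}\,\varphi(x-j,\alpha).
\]
The divergence of $w$ is $\zeta-\bar\zeta$. Say that a type {\it crosses} $V\subseteq J$ if it touches both $V$ and its complement. Then
\begin{equation}\label{div}
\sum_{j\in V}\zeta_j\le\sum_{j\in J}\bar\zeta_j^{\,+}+\sum_{i\text{ crossing }V}|w_i|.
\end{equation}
Call type $i$ {\it plain} if $u=y$ on $J(i)$, $n_i\ge y/(2d)$, and $|w_i|\le y/(4rd)$.

\begin{lemma}\label{sparse}
We have $\E\bar\zeta_0^{\,+}=O(\eps^4)$. Furthermore, there are constants $Q_0$ and $C_0$ such that the following holds for every fixed $s$, with probability $1-O(\eps^{16})$. Among the types based in $B(0,2s)$, at most $Q_0$ are not plain, and all satisfy $n_i+|w_i|\le C_0y$.
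\end{lemma}

\begin{proof}
A tilde marks quantities computed from the field $\tilde n$ of Proposition \ref{reference}.3. The field $\tilde\zeta$ has a bounded range of dependence, and $|\tilde\zeta_j|\le Cy$.

With probability $1-Ce^{-cy}$, every type touching $B(0,R)$ has $\tilde n_i=m_i$ and $|m_i-y/d|\le\eta y/(2d)$. Then $\tilde u_0=y$ by (\ref{flat}), so $\tilde\zeta_0=k_0(m)/r-y$. Poisson tail bounds and $|\tilde\zeta_0|\le Cy$ now give $\P(|\tilde\zeta_0|>t)\le Ce^{-ct^2/y}$ for all $t>0$. Split a cube into boundedly many sets on each of which the $\tilde\zeta_j$ are independent. For real coefficients $\theta_j$ supported on the cube, we obtain
\begin{equation}\label{subg}
\P\Big(\Big|\sum_j\theta_j(\tilde\zeta_j-\E\tilde\zeta_0)\Big|>t\Big)\le C\exp\Big(-\frac{ct^2}{y\sum_j\theta_j^2}\Big).
\end{equation}
Together with Lemma \ref{mean}, this proves the first claim:
\[
\E\bar\zeta_0^{\,+}\le2\E|\zeta_0-\tilde\zeta_0|+C(y/L^d)^{1/2}=O(\eps^4).
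\]

With probability $1-O(\eps^{16})$ we have $n=\tilde n$ on all types based in $B(0,2L)$. It thus suffices to prove the second claim for $\tilde n$. By (\ref{phi}), we may replace $\tilde\zeta_j$ by $\tilde\zeta_j-\E\tilde\zeta_0$ in the sum defining $\tilde w_{(x,\alpha)}$. Split that sum into a near part, $|x-j|\le s_0$, and a far part.

Since $d\ge3$, the squared coefficients of the far part sum to at most $C/s_0$. By (\ref{subg}), we can choose the constant $s_0$ so that the far part is at most $y/(8rd)$ in absolute value outside a negligible event. The near part is bounded by $Cy$. This provides $C_0$.

Let $E_i$ be the event that the near part exceeds $y/(8rd)$ in absolute value, or that one of the first two conditions for plainness fails. These events have probability at most $Ce^{-cy}$ and a bounded range of dependence. If $Q_0$ is large enough, any $Q_0$ of them include $\lceil K/c\rceil$ independent ones, so their intersection is negligible. Neither $Q_0$ nor $C_0$ depends on $s$. A union bound completes the proof.
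\end{proof}

\subsection{From local levels to true levels}

We can now exclude large regions in which the true level is too high.

\begin{proposition}\label{static}
$\E(\ell_0-u_0)^+=O(\eps^4)$.
\end{proposition}

\begin{proof}
Let $V$ be the union of $\{\ell>u\}$ and of those components of $\{\ell\le u\}$ on which $\ell=u$ throughout. Then
\[
\sum_{j\in J}(\ell_j-u_j)^+=\sum_{j\in V}(\ell_j-u_j).
\]
A type touches at most one component of $\{\ell\le u\}$. So if $i$ crosses $V$, then $\ell>u$ on $J(i)\cap V$ and $\ell\le u$ on $J(i)\setminus V$. If $i$ is also plain, its levels exceed $y$ in $V$ and are at most $y$ outside $V$. A balanced split then places none of its flows in $V$.

Let $X$ and $X'$ be the sets of plain and non-plain types crossing $V$. We have
\[
\sum_{j\in V}\ell_j\le n(V)+\sum_{i\in X'}n_i,\qquad\sum_{j\in V}\frac{k_j}r\ge n(V)+\sum_{i\in X}\frac{n_i}r.
\]
Combining these with (\ref{div}) gives
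\begin{equation}\label{key}
\sum_{j\in J}(\ell_j-u_j)^+\le\sum_{j\in J}\bar\zeta_j^{\,+}-\frac{y}{4rd}|X|+\sum_{i\in X'}(n_i+|w_i|).
\end{equation}

We show that the negative term pays for almost all of the last sum. Choose a multiple $s$ of $r$ with $s/r-1-Q_0\ge4rdC_0Q_0$. Call a type based at $x$ {\it good} if $x$ is $(s+4R)$-sound and the event of Lemma \ref{sparse}, translated to $x$, occurs.

Let $i\in X'$ be good, with base $x$, and let $B=B(x,s+4R)$. By Lemma \ref{sound}, $u=\ell^B$ on $B(x,s+r)$. This has two consequences.
\begin{itemize}
\item No component $D$ of $\{\ell>u\}$ lies within $B(x,s)$. Indeed, Lemma \ref{levels}.1 for the pair $(\ell,\ell^B)$ would give $\sum_D\ell_j\le\sum_Du_j$.
\item A component $D$ of $\{\ell\le u\}$ within $B(x,s)$ is part of $V$. Indeed, the same lemma for $(\ell^B,\ell)$ gives $\sum_Du_j\le\sum_D\ell_j$, so $\ell=u$ on $D$.
\end{itemize}
Hence both $V$ and its complement contain a chain of adjacent resources that starts in $J(i)$ and leaves $B(x,s)$. Both chains meet each annulus $B(x,(q+1)r)\setminus B(x,qr)$ with $1\le q<s/r$. Each annulus is connected in the lattice, so it contains an edge between $V$ and its complement. It follows that at least $s/r-1-Q_0$ members of $X$ lie within distance $s$ of $i$.

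Conversely, a member of $X$ lies within distance $s$ of at most $Q_0$ good members of $X'$, because these are within distance $2s$ of each other. Therefore $|X|$ is at least $4rdC_0$ times the number of good members of $X'$. Each of those contributes at most $C_0y$ to (\ref{key}), so
\[
\sum_{j\in J}(\ell_j-u_j)^+\le\sum_{j\in J}\bar\zeta_j^{\,+}+\sum_{i\text{ not good}}(n_i+|w_i|).
\]
A type fails to be good with probability $O(\eps^{16})$, and $\E(n_i+|w_i|)^2\le C(yL)^2$. Take expectations, and use Cauchy--Schwarz, Lemma \ref{sparse} and translation invariance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We again distinguish $n$ from $\hat n$. At the state $\hat n$, suppose that $\hat n_i\ge1$ and $u_{(i)}\le Ay$. Then $\tau_i\ge u_{(i)}\ge1/r$ and $\hat n_i/\ell_{(i)}\le r$, so
\[
\hat\Lambda_i-\Lambda_i\le\frac{\hat n_i}{\ell_{(i)}}\cdot\frac{\ell_{(i)}-u_{(i)}}{u_{(i)}}\le r^2\sum_{j\in J(i)}(\ell_j-u_j)^+.
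\]
The event $u_{(i)}>Ay$ is negligible. Thus Proposition \ref{static} gives (\ref{error}).

By Proposition \ref{reference}.3 and the Poisson bound on $\hat n_i$, we have $\E(\hat n_i-m_i)^2\to0$. Lemma \ref{compare} therefore yields
\begin{equation}\label{above}
\E\big[((n_i-m_i)^+)^2\big]\to0.
\end{equation}
Hence $T=d\,\E n_i/\rho\le y_\eps+\gamma+o(1)$. Since $\gamma$ is arbitrary, Theorem \ref{lower} gives part~1.

For part 2, the levels are monotone and sum to the number of flows. Comparing with $\max\{n,\hat n\}$ gives
\[
\sum_j(\ell_j(n)-\ell_j(\hat n))^+\le\sum_i(n_i-\hat n_i)^+.
\]
Also $u_0(\hat n)=y$ with probability $1-Ce^{-cy}$, by (\ref{flat}). With Proposition \ref{static}, this shows that $\E(\ell_0(n)-y)^+\to0$. As $\E\ell_0(n)=\rho T=y_\eps+o(1)$, we get $\E|\ell_0(n)-y_\eps|\le2\gamma+o(1)$.

For part 3, (\ref{above}) and part 1 give $\E|n_i-m_i|\le\gamma/d+o(1)$. Since $m_i\le y$ with probability $1-Ce^{-cy}$, they also give $\E(n_i-m_i)^2\le(\gamma/d+o(1))y$. The $m_i$ are independent Poisson variables with mean $(y_\eps+\gamma)/d+o(1)$. Letting $\gamma\to0$ completes the proof of parts 2 and 3.
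\end{proof}

\section{The plane and the circle network}

In two dimensions the squares of the coefficients in (\ref{phi}) have a logarithmically divergent sum. The method then still gives a bound that is polynomial in $\log(1/\eps)$.

\begin{theorem}
Let $d=2$ and fix $r\ge2$. For small $\eps$ and $N\ge\eps^{-6}$, the torus network has $T\le C\log^2(1/\eps)$.
\end{theorem}

\begin{proof}
Put $y=C'\log^2(1/\eps)$, $\hat\rho=1-\eps/2$ and $L=\lceil\eps^{-5}\rceil$. As the reference process take independent infinite-server queues $m_i$, with departure rates $m_i/y$. Define $\zeta_j=k_j(m)/r-y$, which has negative mean, and define $\bar\zeta$ and $w$ as before. For $V=\{\ell(m)>y\}$ we have $\sum_{j\in V}\ell_j=m(V)$. So (\ref{div}) gives
\[
\sum_j(\ell_j(m)-y)^+\le\sum_j\bar\zeta_j^{\,+}+\sum_i(|w_i|-m_i/r)^+.
\]
Here $\E\bar\zeta_0^{\,+}\le C\sqrt y/L$. Each $w_i$ is a centred linear combination of independent Poisson variables, with bounded coefficients whose squares sum to $O(\log L)$. By Bernstein's inequality, $\P(|w_i|>m_i/r)\le Ce^{-cy/\log L}$. This is $O(\eps^{10})$ if $C'$ is large.

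Thus $\E(\ell_0(m)-y)^+=O(\eps^4)$, which implies (\ref{error}) as in the proof of Theorem \ref{main}. Lemma \ref{compare} gives $T\le y+o(1)$.
\end{proof}

For $d\ge3$ the standard deviation of $n_i$ is of order $\sqrt{\log(1/\eps)}$. On the circle it is of larger order, so Theorem \ref{main}.3 fails there.

\begin{theorem}
For $d=1$, $r\ge2$ and $0<\eps<1$,
\[
\liminf_{N\to\infty}\sqrt{\Var(n_i)}\ge\frac{\rho}{2\pi r}\log\frac1\eps.
\]
\end{theorem}

\begin{proof}
Index the types by their bases, and put $b_x=\one\{k_x=0\}$, so that $\E b_x=\eps$. Let $F_x\in[0,r-1]$ be the capacity that the resources $x+1,\ldots,x+r-1$ give to the types $x-r+2,\ldots,x$. Then $\Lambda_x=1-b_x+F_x-F_{x-1}$.

Write $\check n(q)=N^{-1/2}\sum_xe^{{\rm i}qx}n_x$ for the nonzero Fourier frequencies $q\in(-\pi,\pi]$, and similarly for the other fields. Let $\|\cdot\|$ be the $L^2(\P)$ norm. The drift of $|\check n(q)|^2$ has mean zero, which gives
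\[
\rho={\rm Re}\,\E\big[\overline{\check n(q)}\check\Lambda(q)\big]\le\|\check n(q)\|\,\big(\|\check b(q)\|+|q|\,\|\check F(q)\|\big).
\]
Divide by $\sqrt\eps+|q|$ and sum over $q$. By Cauchy--Schwarz and Parseval's identity,
\[
\frac\rho N\sum_{q\ne0}\frac1{\sqrt\eps+|q|}\le\sqrt{\Var(n_i)}\,\big(1+(r-1)\big).
\]
As $N\to\infty$, the left-hand side tends to $(\rho/\pi)\log(1+\pi/\sqrt\eps)$.
\end{proof}

\begin{remark}{\em
We have not determined the order of $T$ for $d=1$ or $d=2$. Also, the pooling in Theorem \ref{main} is asymptotic as $\eps\to0$. We do not prove that, at a fixed load, a positive fraction of the resources belongs to a single cluster.}
\end{remark}

\appendix
\section{Appendix}

\subsection{Proofs related to Sections 2 and 3}

\begin{proof}[Proof of Lemma \ref{levels}]
1.~Suppose that $n_{ij}>0$ for some $j\in D$, and that $n'_{ij'}>0$. Balance gives $\ell_{j'}\ge\ell_j$ and $\ell'_{j'}\le\ell'_j$, so $j'\in D$. Thus a type that uses $D$ in the first split is placed entirely in $D$ by the second. The inequality follows.

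2.~For $B=B'$, part 1 shows that $\{\ell>\ell'\}$ is empty. This gives uniqueness and monotonicity. For $B\subseteq B'$, apply part 1 to the pair $(\ell^B,\ell^{B'})$ and the set $\{\ell^B>\max\{y,\ell^{B'}\}\}$. Then apply it to $(\ell^{B'},\ell^B)$ and $\{\ell^B<\min\{y,\ell^{B'}\}\}$. Both sets must be empty.

3.~Some $j\in J(i)$ has $n_{ij}\ge n_i/r$. If $n_i>0$, its level is $\ell^B_{(i)}$, which gives the first claim. The two inequalities for $S$ hold for every split. A type that uses $\{\ell^B>z\}$ lies inside this set, and a type that touches $\{\ell^B<z\}$ uses only this set. This gives the equalities.
\end{proof}

\begin{proof}[Proof of Lemma \ref{idle}]
By (\ref{rates}) and $\ell_j\le k_j$, the flows touching $j$ are served at total rate at least one when $k_j>0$. Balance between adjacent values of $k_j$ gives $\P(k_j=k)\le a^kp_j$. Let $g(k)=(q-k)^+$, and let $Z$ be Poisson with mean $\kappa_j$. It remains to prove $\E g(k_j)\ge\E g(Z)$.

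Start the network empty. Construct it up to time $t$ from the Poisson process $\omega$ of arrival times, types and sizes, and let $k(\omega)$ be the value of $k_j$ at time $t$. The rates of individual flows are nonincreasing in $n$. By induction over the event times, adding a point to $\omega$ cannot decrease the remaining size of any flow.

For a point $\xi$ whose type touches $j$, let $\chi_\xi(\omega)$ indicate that $\xi$ is present at time $t$ in the network fed by $\omega+\delta_\xi$. Both $\chi_\xi$ and $k$ are nondecreasing in $\omega$, and $k(\omega+\delta_\xi)-1\ge k(\omega)$ when $\chi_\xi=1$. Let $\psi$ be bounded and nondecreasing. The Mecke formula and the Harris--FKG inequality for Poisson processes \cite{LastPenrose} give
\[
\E[k\psi(k-1)]=\int\E\big[\chi_\xi\,\psi(k(\omega+\delta_\xi)-1)\big]\,d\xi\ \ge\ \E\psi(k)\int\E\chi_\xi\,d\xi=\E k\;\E\psi(k),
\]
where $d\xi$ is the intensity measure on these points. As $t\to\infty$, $k$ increases stochastically to its equilibrium law, so the inequality holds for $k_j$.

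We finish with Stein's method, as in \cite{DLU}. Let $Z^k_t$ be an infinite-server queue with arrival rate $\kappa_j$ and unit service rate, started at $k$. The function
\[
\psi(k)=\int_0^\infty e^{-t}\,\E\big[g(Z_t^k+1)-g(Z_t^k)\big]\,dt
\]
solves $k\psi(k-1)-\kappa_j\psi(k)=g(k)-\E g(Z)$. It is bounded, and it is nondecreasing because $g$ is convex. Evaluating at $k_j$ and taking expectations gives the claim.
\end{proof}

\subsection{Proofs related to Section 4}

We prove Proposition \ref{reference} in two stages. First we study a faster and a slower reversible process in a fixed cube. Then we show that the reference process lies between them near the centre of the cube.

\begin{lemma}\label{reversible}
Fix $W$, let $B'=B(0,W)$, and write $\ell'=\ell^{B'}$. On the types touching $B'$ there are positive recurrent chains $n^{\rm f}$ and $n^{\rm s}$, with arrival rates $\lambda$ and departure rates $n_i/h^{\rm f}_{(i)}(n)$ and $n_i/h^{\rm s}_{(i)}(n)$, where
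\[
1\le h^{\rm f}_j\le\min\{y,\max\{1,\ell'_j\}\},\qquad h^{\rm s}_j=\lceil\max\{y,\ell'_j\}\rceil.
\]
In equilibrium they have the following properties.
\begin{enumerate}
\item The events $|\{\ell'(n^{\rm f})<y\}|>M$, $|\{\ell'(n^{\rm s})>y\}|>M$ and $\max_j\ell'_j(n^{\rm s})>Ay$ are negligible.
\item $\P(k_0(n^{\rm f})=0)\le(1+o(1))f(y)$ and $\P(|\{\ell'(n^{\rm f})<y/4\}|\ge2)=o(f(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=\lceil y\rceil$. For a vector $h$, let $\P_h$ be the law of independent Poisson variables with means $\lambda h_{(i)}$. A number in place of $h$ stands for a constant vector.

\vb\noindent{\it The faster chain.} For $z=1,\ldots,Y-1$ let
\[
\Phi_z(n)=\max_{S\subseteq B'}\big\{(z+1)|S|-\one\{0\in S\}-\bar n(S)\big\}.
\]
The objective is supermodular, and it increases by $|S|$ when $z$ increases by one. It therefore has a largest maximizer $S_z$, and $S_z\subseteq S_{z+1}$. Let $h_j^{\rm f}$ be the least $z$ with $j\in S_z$, or $y$ if there is none.

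To check the bound on $h^{\rm f}$, let $\ell'_j<y$. Put $z=\max\{1,\lfloor\ell'_j\rfloor\}$, $V=\{\ell'\le\ell'_j\}$ and $D=V\setminus S_z$. If $D\ne\emptyset$, submodularity of $\bar n$ and Lemma \ref{levels}.3 give
\[
\bar n(S_z\cup V)-\bar n(S_z)\le\bar n(V)-\bar n(V\cap S_z)\le\sum_{j'\in D}\ell'_{j'}<(z+1)|D|.
\]
The left-hand side is an integer, so $S_z\cup V$ is also a maximizer. This is a contradiction. Hence $j\in S_z$. In particular, $\{\ell'<y\}\subseteq\{h^{\rm f}<y\}$.

Put $c_z=\log(\min\{z+1,y\}/z)$ and $G=\sum_zc_z\Phi_z\ge0$. By integrality, $\Phi_z(n-e_i)-\Phi_z(n)$ is one if $i$ touches $S_z$, and zero otherwise. So $G(n-e_i)-G(n)=\log(y/h^{\rm f}_{(i)})$. The chain is therefore reversible, with weights $\P_y(n)e^{G(n)}$. Their sum is finite and at least one.

Fix a possible value $h$ of $h^{\rm f}$, and put $S=\{h<y\}$ and
\[
H=\frac1d\sum_i(y-h_{(i)})-\sum_j(y-h_j)=\int_0^y\beta^-(\{h\le z\})\,dz.
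\]
On the event $h^{\rm f}=h$, the bound $zc_z\le\min\{z+1,y\}-z$ gives
\[
G(n)\le|B'|\log y+\sum_j(y-h_j)-\sum_in_i\log(y/h_{(i)}).
\]
Since $(1-\hat\rho)y\to0$, the weight of such a state is at most $y^Ce^{-H}\P_h(n)$.

Comparing $S_z$ with $S_{z-1}$, where $S_0=\emptyset$, shows that $\bar n(S_z)-\bar n(S_{z-1})\le(z+1)|S_z\setminus S_{z-1}|$. Hence $\bar n(S)\le\sum_{j\in S}(h_j+1)$ on the same event. Under $\P_h$, the variable $\bar n(S)$ is Poisson with mean
\[
\hat\rho\Big(\sum_{j\in S}h_j+y\beta^-(S)-H\Big)\le ry|S|.
\]
For $S\ne\emptyset$, the lower-tail bound for Poisson variables yields
\begin{equation}\label{ld}
\P(h^{\rm f}=h)\le y^C\exp\Big(-H-\frac{((y\beta^-(S)-H)^+)^2}{2ry|S|}\Big).
\end{equation}
There are at most $y^C$ values of $h$. We use (\ref{iso}) in three cases.
\begin{itemize}
\item Suppose that $|S|>M$. Whether or not $H\ge y\beta^-(S)/2$, the exponent in (\ref{ld}) is at most $-y|S|^{1/3}/(8r)\le-(K+1)y$.
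\item Suppose that $h\le y/4$ at two resources. Then $H\ge\frac34\cdot\frac53(r-1)y$, so these $h$ have total probability $o(f(y))$.
\item Suppose that $k_0=0$. Then $h_0=1$, so $H\ge(r-1)(y-1)$. If $|S|\ge2$, then $y\beta^-(S)\ge\frac53(r-1)y$, and the exponent is at most $-(r-1+c)y$. This contributes $o(f(y))$. If $S=\{0\}$, then $\Phi_z=z$ for all $z$, and so $e^G=y^{Y-1}/(Y-1)!$. This contributes at most
\[
e^{-r\hat\rho y}\frac{y^{Y-1}}{(Y-1)!}=(1+o(1))f(y).
\]
\end{itemize}

\noindent{\it The slower chain.} For integers $z\ge Y$ let $\Psi_z(n)=\max_{S\subseteq B'}\{n(S)-z|S|\}$. By Lemma \ref{levels}.3, the smallest maximizer is $S_z=\{\ell'>z\}=\{h^{\rm s}>z\}$. By integrality, $\Psi_z(n)-\Psi_z(n-e_i)=\one\{\ell'_{(i)}>z\}$. So this chain is reversible with weights $\P_Y(n)e^{G(n)}$, where now $G=\sum_{z\ge Y}\log(1+1/z)\Psi_z\ge0$.

Fix a value $h$ of $h^{\rm s}$, and put $H=\sum_{z\ge Y}\beta^+(S_z)$. By (\ref{iso}), $H\ge\max_jh_j-Y$. As $z\log(1+1/z)\ge1-1/(2z)$, the weight of a state with $h^{\rm s}=h$ is at most
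\[
\exp\Big(-H+\sum_{z\ge Y}\frac{|S_z|}{2z}\Big)\P_h(n)\le e^{-H/2}\,\P_h(n),
\]
once $y\ge|B'|$. At most $(q+1)^{|B'|}$ vectors $h$ have maximum $Y+q$. Hence the weights are summable. Their sum is at least one, and the event $\max_jh_j^{\rm s}>Ay$ is negligible by the choice of $A$.

There remain at most $y^C$ possibilities for the pair consisting of $h$ and $S=\{\ell'>y\}$. For each of them, Lemma \ref{levels}.3 gives $n(S)\ge t:=\sum_{j\in S}(h_j-1)$, where $t\le Ay|S|$. Under $\P_h$, the mean $\mu$ of $n(S)$ is at most $\sum_{j\in S}h_j-Y\beta^+(S)$. So $t-\mu\ge y\beta^+(S)/2$ for large $y$. If $|S|>M$, the probability of the pair is therefore at most
\[
\exp\Big(-\frac{(t-\mu)^2}{2t}\Big)\le\exp\Big(-\frac{y|S|^{1/3}}{8A}\Big)\le e^{-(K+1)y}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{reference}]
The constants $Q$ and $W$ are chosen below, in that order.

\vb\noindent{\it (i) A common construction.} Give each type two independent {\it clocks}: a Poisson arrival process of rate $\lambda$, and a unit Poisson process on $\mathbb R\times[0,\infty)$. A point $(t,v)$ of the second causes a departure if $v$ is less than the current departure rate. Two processes driven by these clocks stay ordered as long as, in each coordinate where they agree, the lower one has at least the departure rate of the upper one.

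We drive the following processes by the clocks: $\hat n$, the chains of Lemma \ref{reversible}, and infinite-server queues $m$ and $m^+$ with departure rates $m_i/y$ and $m_i^+/(Ay)$. Start them empty at a time tending to $-\infty$. The limits exist, by monotonicity for $m^+$ and $n^{\rm s}$, and for the others because they vanish whenever $m^+$ does. They are stationary, and
\[
\hat n\le m^+,\qquad m\le m^+,\qquad n^{\rm f}\le m\le n^{\rm s}.
\]

Divide time into {\it slots} of length $y$, and group these into {\it periods} of $\lceil y^2\rceil$ slots. Let $[-t_1,0]$ consist of $2Q+1$ periods. Let $n^W$ start empty at time $-t_1$ and follow the rule of the reference process, except that types based outside $B'=B(0,W)$ stay empty. Then $n^W\le m^+$, and $n^W$ uses only the clocks of types based in $B'$.

The probability that $m_i^+$ exceeds $C_1y$ during $[-t_1,0]$ is at most $(1+\lambda t_1)\P(m_i^+\ge C_1y-1)$. This is negligible for a constant $C_1$ that does not depend on $Q$ or $W$. We work on the event that no type based in $B'$ exceeds this bound. The departure rates of these types in $\hat n$ and $n^W$ are then at most $\max\{1,4C_1\}$.

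\vb\noindent{\it (ii) Few irregularities.} Put $\delta=\eta/(80rd)$. For either of the processes $\hat n$ and $n^W$, and for $i$ based in $B'$, consider the martingale
\[
X_i(t)=n_i(t)-\int_{-t_1}^t(\lambda-\hat\Lambda_i)\,dt'.
\]
We stop it if the bound in (i) fails. Call a pair consisting of a type and a slot {\it irregular} if the oscillation of $X_i$ in that slot exceeds $\delta y$.

Any $q$ given pairs are all irregular with probability at most $(2e^{-c_1y})^q$, where $c_1>0$ depends only on $\delta$ and $C_1$. To see this, choose a sign for each pair and form the corresponding exponential martingale on its slot. Stop it when $X_i$ has moved by $\delta y/2$ in that direction. These martingales have no common jumps, so their product is a martingale, and Markov's inequality gives the bound.

Take $Q=\lceil K/c_1\rceil+1$. There are $O(y^2)$ pairs. Outside a negligible event, each of the two processes thus has fewer than $Q$ irregular pairs. Over any stretch of slots in which type $i$ is regular,
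\begin{equation}\label{regular}
|X_i(t)-X_i(t')|\le\delta(|t-t'|+2y).
\end{equation}

\noindent{\it (iii) Regularity forces the prescribed rate.} The value $\tau_i$ depends only on types within distance $R_0=R+2r$. We claim that there is a constant $R_1$, independent of $W$, with the following property. If all types within distance $R_1$ of $i$ are based in $B'$ and regular throughout a stretch $[t',t'']$, then $\tau_i=y$ on $[t'+y^2,t'']$.

Let $Z$ be the sum of $p$ regular coordinates, and suppose that its drift is at least $2p\delta$ whenever $Z<z$, where $z=O(y)$. By (\ref{regular}), during an interval of length $t$ spent below $z$, it gains at least $p\delta(t-2y)$. After a time $O(y)$ it therefore stays above $z-1-2p\delta y$. The symmetric statement holds for negative drift. We use this in three ways.
\begin{itemize}
\item If $k_j<y/4$, the drift of $k_j$ is at least $r\hat\rho-1\ge2rd\delta$. So after a time $O(y)$ we have $k_j\ge y/8$. When this holds on $J(i)$, we have $y/8\le\tau_i\le Ay$.
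\item Suppose that $\tau_i\le v$ from some time on, with $y\le v\le Ay$. The drift of $n_i$ is at most $\lambda-n_i/v$, so a time $O(y)$ later $n_i\le(1/d+5\delta)v$. When this holds for all types within distance $R_0$, (\ref{tau}) and (\ref{flat}) give $\tau_i\le\max\{y,(1-\eta/2)v\}$.
\item Suppose that $\tau_i\ge v$ from some time on, with $y/8\le v\le y$. In the same way we get $n_i\ge(1/d-20\delta)v$, and then $\tau_i\ge\min\{y,(1+\eta/2)v\}$.
\end{itemize}
A bounded number of rounds brings both bounds to $y$. Each round takes time $O(y)$ and shrinks the region by $R_0$. This proves the claim.

\vb\noindent{\it (iv) Coupling near the origin.} One of the $2Q+1$ periods contains no irregular pair for either process. Let $t_0$ be its end. After the first $y^2$ time units of this period, all types based in $B(0,W-R_1)$ evolve in $\hat n$ and $n^W$ by the same rule as in $m$.

Two such infinite-server queues, started from $0$ and $\lceil C_1y\rceil$, fail to meet within time $t$ with probability at most $\lceil C_1y\rceil e^{-t/y}$. For $t\ge y^3-y^2$ this is negligible, even after a union bound over types and periods. So we may assume that $\hat n_i=n_i^W=m_i$ at time $t_0$ for all types based in $B(0,W-R_1)$.

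Choose $W$ so large that $B(0,W-R_1)\setminus B(0,b+r)$ contains $2Q+1$ disjoint concentric annuli of width $2R_1+R_0$. In one of them, all types are regular for both processes throughout $[-t_1,0]$. By (iii), $\hat n=n^W=m$ during $[t_0,0]$ on its middle layer of width $R_0$. Call the types enclosed by this layer {\it inner}. They include all types touching $B$. Their rates depend only on inner types and on the layer. Hence $\hat n=n^W$ on the inner types at time $0$.

Moreover, $n^{\rm f}\le\hat n\le n^{\rm s}$ holds on the inner types at time $t_0$, and on the layer during $[t_0,0]$. As long as it holds, (\ref{tau}) and Lemma \ref{levels}.2 show that an inner type with $\hat n_i\ge1$ satisfies
\[
h^{\rm f}_{(i)}(n^{\rm f})\le\max\big\{1,\min\{y,u_{(i)}(\hat n)\}\big\}\le\tau_i(\hat n)\le\max\{y,u_{(i)}(\hat n)\}\le h^{\rm s}_{(i)}(n^{\rm s}).
\]
So the ordering persists until time $0$.

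\vb\noindent{\it (v) Conclusion.} Outside a negligible event we now have $k_0(n^{\rm f})\le k_0(\hat n)$ and, by Lemma \ref{levels}.2,
\[
\min\{y,\ell^{B'}(n^{\rm f})\}\le\ell^B(\hat n)\le\max\{y,\ell^{B'}(n^{\rm s})\}.
\]
Parts 1 and 2 follow from Lemma \ref{reversible}.

For part 3 take $b=0$. For $i$ based at the origin put $\tilde n_i=\min\{n_i^W(0),\lceil C_1y\rceil\}$, and define the other $\tilde n_i$ by translating the construction. Each $\tilde n_i$ uses only clocks within distance $W$, and by (iv) it equals $\hat n_i(0)$ outside a negligible event. Finally, with probability $1-Ce^{-cy}$ there is no irregular pair at all. We can then take $t_0=0$ in (iv), which gives $\hat n_i(0)=m_i(0)$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AKT} {\sc M. Ajtai, J. Koml\'os} and {\sc G. Tusn\'ady} (1984). On optimal matchings. {\it Combinatorica}, {\bf 4}, pp.\ 259--264.

\bibitem{BCM} {\sc T. Bonald, C. Comte} and {\sc F. Mathieu} (2017). Performance of balanced fairness in resource pools: a recursive approach. {\it Proceedings of the ACM on Measurement and Analysis of Computing Systems}, {\bf 1}. arXiv:1711.02880.

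\bibitem{BCSV} {\sc T. Bonald, C. Comte, V. Shah} and {\sc G. de Veciana} (2017). Poly-symmetry in processor-sharing systems. {\it Queueing Systems}, {\bf 86}, pp.\ 327--359.

\bibitem{BP} {\sc T. Bonald} and {\sc A. Prouti\`ere} (2004). On stochastic bounds for monotonic processor sharing networks. {\it Queueing Systems}, {\bf 47}, pp.\ 81--106.

\bibitem{DLU} {\sc F. Daly, C. Lef\`evre} and {\sc S. Utev} (2012). Stein's method and stochastic orderings. {\it Advances in Applied Probability}, {\bf 44}, pp.\ 343--372.

\bibitem{FFS} {\sc D. Fisher, J. Fr\"ohlich} and {\sc T. Spencer} (1984). The Ising model in a random magnetic field. {\it Journal of Statistical Physics}, {\bf 34}, pp.\ 863--870.

\bibitem{Gardner} {\sc K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, M. Velednitsky} and {\sc S. Zbarsky} (2017). Redundancy-$d$: the power of $d$ choices for redundancy. {\it Operations Research}, {\bf 65}, pp.\ 1078--1094.

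\bibitem{Hajek} {\sc B. Hajek} (1996). Balanced loads in infinite networks. {\it Annals of Applied Probability}, {\bf 6}, pp.\ 48--75.

\bibitem{IM} {\sc Y. Imry} and {\sc S.-K. Ma} (1975). Random-field instability of the ordered state of continuous symmetry. {\it Physical Review Letters}, {\bf 35}, pp.\ 1399--1401.

\bibitem{KM} {\sc P. Key} and {\sc L. Massouli\'e} (2006). Fluid models of integrated traffic and multipath routing. {\it Queueing Systems}, {\bf 53}, pp.\ 85--98.

\bibitem{KMT} {\sc P. Key, L. Massouli\'e} and {\sc D. Towsley} (2011). Path selection and multipath congestion control. {\it Communications of the ACM}, {\bf 54}, pp.\ 109--116.

\bibitem{LastPenrose} {\sc G. Last} and {\sc M. Penrose} (2017). {\it Lectures on the Poisson Process.} Cambridge University Press.

\bibitem{Liggett} {\sc T. Liggett} (1985). {\it Interacting Particle Systems.} Springer, New York.

\bibitem{LM} {\sc S. Lilienthal} and {\sc M. Mandjes} (2011). Flow-level models for multipath routing. {\it Performance Evaluation}, {\bf 68}, pp.\ 551--574. arXiv:0910.4834.

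\bibitem{LP} {\sc R. Lyons} and {\sc Y. Peres} (2016). {\it Probability on Trees and Networks.} Cambridge University Press.

\bibitem{Mas} {\sc L. Massouli\'e} (2007). Structural properties of proportional fairness: stability and insensitivity. {\it Annals of Applied Probability}, {\bf 17}, pp.\ 809--839.

\bibitem{SdV} {\sc V. Shah} and {\sc G. de Veciana} (2016). Impact of fairness and heterogeneity on delays in large-scale centralized content delivery systems. {\it Queueing Systems}, {\bf 83}, pp.\ 361--397.

\end{thebibliography}}
\end{document}
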